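# A Convergence Threshold for the DEIM Induced CUR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly the singular values of a matrix must decay to guarantee geometric convergence of its DEIM-CUR approximations. For $\sigma_j\le\rho^j$, the known error bound gives convergence when $\rho<1/2$. We show that the true threshold is a constant $\rho_*$, which we characterize by a variational formula and locate between $0.791$ and $0.819$. Below $\rho_*$ the error decays geometrically for every matrix, even when the usual bound diverges. Above $\rho_*$, and for every algebraic decay rate, the method can stagnate completely: there are symmetric positive definite matrices whose relative error stays arbitrarily close to one until all but a bounded number of rows and columns have been selected. Processing the singular vectors in reverse order lowers the threshold to $1/2$, while a fixed number of extra indices restores convergence for any given $\rho<1$.

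## 1 Introduction

This work asks when the DEIM-CUR factorization converges. Given $A\in\mathbb R^{m\times n}$ with singular value decomposition $A=VSW^T$, the method of Sorensen and Embree [13] applies the Discrete Empirical Interpolation Method (DEIM) [3] to the leading $k$ columns of $V$ and of $W$. The resulting row indices $p$ and column indices $q$ give $C=A(:,q)$, $R=A(p,:)$ and $U=C^IAR^I$, where the superscript denotes the pseudoinverse. The analysis in [13] yields
$$
\|A-CUR\|\le(\eta_p+\eta_q)\,\sigma_{k+1},\qquad \eta_p<\sqrt{mk/3}\;2^k,\quad \eta_q<\sqrt{nk/3}\;2^k, \tag{1.1}
$$
with $\eta_p=\|V(p,1{:}k)^{-1}\|$ and $\eta_q=\|W(q,1{:}k)^{-1}\|$. An example there shows that the factor $2^k$ in these constants can occur. If $\sigma_j\le\rho^j$, then (1.1) guarantees convergence only for $\rho<1/2$.

We prove that there is a constant $\rho_*$, with
$$0.791<\rho_*<0.819,$$
such that a bound
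$$
\|A-CUR\|\le K(\sqrt m+\sqrt n)\,\gamma^k\qquad\text{whenever }\sigma_j\le\rho^j\text{ for all }j, \tag{1.2}
$$
with $K$ and $\gamma<1$ depending only on $\rho$, holds *if and only if* $\rho<\rho_*$. For $\rho_*<\rho<1$ the failure can be total. Given $\varepsilon>0$ there is an $M$ such that, for every $n>M$, some $n\times n$ matrix with $\sigma_j=\rho^j$ satisfies
$$\|A-CUR\|\ge(1-\varepsilon)\|A\|\qquad\text{for all }k\le n-M.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms and $s_i(X)$ for the $i$th largest singular value of $X$. Indexing follows MATLAB, logarithms are natural, arithmetic is exact, and $k<\min\{m,n\}$.

A simple example shows what can go wrong. Form a block diagonal matrix from blocks of order $1,2,4,\dots,128$, each unit lower triangular with $-1$ everywhere below the diagonal. Append a row of ones, let $V\in\mathbb R^{256\times256}$ be the orthogonal factor in the full QR factorization, and put $A=V\,\mathrm{diag}(0.9^j)\,V^T$. The best rank-255 approximation has relative error about $2\times10^{-12}$. DEIM-CUR, using 255 of the 256 rows and columns, has relative error at least $0.65$ (Section 6).

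Worst-case studies of DEIM have concentrated on the constants $\eta_p$ and $\eta_q$ [3, 7, 13]. Cortinovis and Kressner [4, §3.1.1] pair the growth example of [13] with geometric singular values to show that the CUR error itself can be suboptimal. Other selection rules have polynomial constants [5, 9], and Shah and Urschel [12] show that a row ordering with polynomial growth always exists.

The closest precedent for our question concerns greedy methods that pivot on the residual of $A$. Their classical bounds also contain exponential factors, yet they have no threshold. This was shown for the reduced basis greedy algorithm (pivoted QR) by Binev et al. [2] and by DeVore, Petrova and Wojtaszczyk [6]. Gilles [8] recently obtained the rate $\rho^{k/2}$, for every $\rho<1$, for both pivoted QR and completely pivoted LU. Like [6, 8], we argue through determinants, but DEIM never inspects the residual of $A$ and the outcome is different.

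Section 2 defines $\rho_*$. Sections 3 and 4 prove convergence below it and stagnation above it, and Section 5 gives the numerical bounds. Section 6 presents two explicit examples. The second confirms a suggestion in [13] that taking the singular vectors in order of significance is an advantage.

## 2 DEIM and Triangular Matrices

The CUR error satisfies
$$
\|A(I-R^IR)\|\le\|A-CUR\|\le\|A(I-R^IR)\|+\|(I-CC^I)A\|. \tag{2.1}
$$
The upper bound follows from $A-CUR=(I-CC^I)A+CC^IA(I-R^IR)$. The lower bound holds for *any* middle factor $U$, since $(A-CUR)(I-R^IR)=A(I-R^IR)$.

Call $u$ a *hidden vector* if $u=Ay$ with $\|y\|\le1$ and $u(p)=0$. Since $u(p)=Ry$, the quantity $\|A(I-R^IR)\|$ is the largest norm of a hidden vector.

Let $\mathcal V_j=\mathrm{span}\{v_1,\dots,v_j\}$. Up to scaling, $\mathcal V_j$ contains exactly one nonzero vector $\ell_j$ that vanishes at $p_1,\dots,p_{j-1}$. DEIM takes $p_j$ to be the position of its largest entry in magnitude, with ties going to the smallest index. Scale so that $\ell_j(p_j)=1$, and put
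$$L=[\ell_1,\dots,\ell_k],\qquad L_1=L(p,:).$$
All entries of $L$ lie in $[-1,1]$, and its first $j$ columns span $\mathcal V_j$. Moreover $L_1\in\mathcal L_k$, where $\mathcal L_N$ is the set of $N\times N$ unit lower triangular matrices with entries in $[-1,1]$. Conversely, if the spaces $\mathcal V_j$ are spanned by the leading columns of a unit lower trapezoidal matrix with entries in $[-1,1]$, then DEIM selects $p_j=j$.

The bound (1.1) uses only the largest singular value of $L_1^{-1}$. The threshold involves all of them. For $D\in\mathcal L_N$ let
$$\lambda_i(D)=\max\{0,\log s_i(D^{-1})\},\qquad \Lambda_d(D)=\lambda_1(D)+\dots+\lambda_d(D),$$
with $\lambda_i(D)=0$ for $i>N$.

**Definition 2.1.** For $0<x<1$ put
$$
\Pi(x)=\limsup_{N\to\infty}\ \frac1N\max_{D\in\mathcal L_N}\sum_{i\ge1}x^{i-1}\lambda_i(D).
$$
The *DEIM threshold* is $\rho_*=e^{-\theta_*}$, where
$$\theta_*=\sup_{0<x<1}x(1-x)\,\Pi(x).$$

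The next lemma shows that these quantities are finite. It uses the increasing, concave sequence
$$g_d=\tfrac12\big[(d+1)\log(d+1)-d\log d\big],\qquad g_0=0,\quad g_1=\log2,\quad g_d=O(\log d).$$
The same constants appear in the bound of Beaucoup, Borwein, Boyd and Pinner [1] on the zeros of power series with bounded coefficients, of which the lemma is a matrix analogue.

**Lemma 2.1.** *If $D\in\mathcal L_N$ and $d\ge1$, then $\Lambda_d(D)\le g_dN+d\log N$.*

*Proof:* The right side increases with $d$, so it suffices to bound $\log(s_1\cdots s_d)$ for $d\le N$, where $s_i=s_i(D^{-1})$.

Let $0<\xi<1$ and $G=\mathrm{diag}(\xi,\dots,\xi^N)$. The matrix $\widetilde D=GDG^{-1}$ has determinant one and columns of norm at most $(1-\xi^2)^{-1/2}$. By Jacobi's identity, each $d\times d$ minor of $\widetilde D^{-1}$ is, up to sign, a complementary minor of $\widetilde D$. Hadamard's inequality bounds it by $(1-\xi^2)^{-N/2}$.

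Hence each $d\times d$ minor of $D^{-1}=G^{-1}\widetilde D^{-1}G$ has magnitude at most $\xi^{-dN}(1-\xi^2)^{-N/2}$. This equals $e^{g_dN}$ when $\xi^2=d/(d+1)$. Finally, $s_1\cdots s_d$ is the norm of the matrix of these minors, whose order is at most $N^d$. ∎

## 3 Convergence Below the Threshold

Suppose $k\ge2$ and $\sigma_j\le\rho^j$ for all $j$, with $\rho=e^{-\theta}<1$. Given a hidden vector $u\ne0$, define $h$ by
$$\|u\|_\infty=2k\rho^h.$$
Since $\|u\|_\infty\le\rho$, we have $h>1$. We want to show that $h$ is at least proportional to $k$.

A hidden vector is close to *every* space $\mathcal V_j$, not only to $\mathcal V_k$. This forces $L_1$ to have many independent near null vectors.

**Lemma 3.1.** *There are integers $k+1=t_0>t_1>\dots>t_\nu\ge1$, with $t_b>h$ for $b<\nu$ and $t_\nu\le h$, and vectors $z_1,\dots,z_\nu\in\mathbb R^k$ such that*
$$z_b(t_b)=1,\qquad z_b(j)=0\ \text{ for } j\ge t_{b-1},\qquad \|L_1z_b\|\le\rho^{\,t_{b-1}-h}.$$

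*Proof:* Suppose $t=t_{b-1}>h$. The orthogonal projection of $u$ onto $\mathcal V_{t-1}$ has the form $Lz$ with $z(j)=0$ for $j\ge t$, and $\|u-Lz\|\le\sigma_t\le\rho^t\le\rho^h$. Thus
$$k\|z\|_\infty\ge\|Lz\|_\infty\ge(2k-1)\rho^h\ge k\rho^h .$$
Since $u(p)=0$, we also have $\|L_1z\|\le\rho^t$. Let $t_b$ locate an entry of $z$ of largest magnitude, and put $z_b=z/z(t_b)$. Repeat until $t_b\le h$. ∎

For $1\le b<\nu$, let $D_b$ be the diagonal block of $L_1$ with indices $t_{b+1}+1,\dots,t_b$.

**Lemma 3.2.** *If $b\ge0$, $d\ge1$ and $b+d\le\nu$, then*
$$
\theta\sum_{i=0}^{d-1}(t_{b+i}-h)\le\sum_{i=1}^{d-1}\Lambda_i(D_{b+i})+g_d\,t_{b+d}+2d^2\log k .
$$

*Proof:* Partition $\{1,\dots,k\}$ into the integer intervals
$$J_d=[1,t_{b+d}],\qquad J_i=(t_{b+i+1},t_{b+i}]\quad(1\le i<d),\qquad J_0=(t_{b+1},k].$$
Let $E_i$ be the identity with its columns in $J_i$ replaced by those of $L_1$. Then $L_1=E_d\cdots E_0$. Moreover
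$$E_i^{-1}=(I-F_i)\,\mathrm{diag}\big(I,\,L_1(J_i,J_i)^{-1},\,I\big),$$
where $F_i$ holds the entries of $L_1$ below that diagonal block. Since $\|I-F_i\|\le1+k/2\le k$,
$$
s_1(E_i^{-1})\cdots s_i(E_i^{-1})\le k^i\exp\Lambda_i\big(L_1(J_i,J_i)\big). \tag{3.1}
$$

Let $X_i$ consist of rows $t_{b+1},\dots,t_{b+i}$ of $E_0^{-1}\cdots E_i^{-1}$. Write $\mathrm{vol}(X)=\det(XX^T)^{1/2}$, with $\mathrm{vol}(X_0)=1$. All indices in $J_0,\dots,J_{i-1}$ exceed $t_{b+i}$, so the corresponding factors leave the unit row $e_{t_{b+i}}^T$ unchanged. Therefore
$$X_i=\begin{bmatrix}X_{i-1}\\ e_{t_{b+i}}^T\end{bmatrix}E_i^{-1}.$$
Appending a unit row cannot increase the volume, and multiplying by $E_i^{-1}$ increases it by at most the factor (3.1). Applying Lemma 2.1 to the block $J_d$ gives
$$
\log\mathrm{vol}(X_d)\le\sum_{i=1}^{d-1}\Lambda_i(D_{b+i})+g_d\,t_{b+d}+2d^2\log k .
$$

Now let $Z=[z_{b+1},\dots,z_{b+d}]$. The product $X_dL_1Z$ consists of rows $t_{b+1},\dots,t_{b+d}$ of $Z$, so it is unit lower triangular by Lemma 3.1. The Cauchy–Binet formula, with the Cauchy–Schwarz and Hadamard inequalities, yields
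$$
1=\det(X_d\,L_1Z)\le\mathrm{vol}(X_d)\prod_{i=1}^d\|L_1z_{b+i}\|\le\mathrm{vol}(X_d)\prod_{i=0}^{d-1}\rho^{\,t_{b+i}-h}.
$$
Taking logarithms completes the proof. ∎

When $h$ is negligible compared with $k$, these inequalities become homogeneous. The next lemma shows that the limiting system is solvable only if $\theta\le\theta_*$.

**Lemma 3.3.** *Let $\theta>0$. Suppose the numbers $1=\tau_0\ge\tau_1\ge\dots\ge0$ and $a_{b,i}$ $(b,i\ge1)$ satisfy*
$$0\le a_{b,i}\le g_1(\tau_b-\tau_{b+1}), \tag{3.2}$$
$$\sum_{i\ge1}x^{i-1}a_{b,i}\le\Pi(x)(\tau_b-\tau_{b+1})\qquad(0<x<1), \tag{3.3}$$
$$\theta\sum_{i=0}^{d-1}\tau_{b+i}\le\sum_{i=1}^{d-1}\sum_{j=1}^ia_{b+i,j}+g_d\,\tau_{b+d}\qquad(b\ge0,\ d\ge1). \tag{3.4}$$
*Then $\theta\le\theta_*$.*

*Proof:* Reading (3.3) as a condition on partial sums, we see that the solutions form a closed convex subset of a countable product of copies of $[0,1]$. This set is compact, and it is nonempty by hypothesis.

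Taking $b=0$ and $d=1$ in (3.4) gives $\tau_1\ge\theta/g_1$. Thus the normalized shift
$$(\tau_b,\ a_{b,i})\mapsto(\tau_{b+1}/\tau_1,\ a_{b+1,i}/\tau_1)$$
maps the solution set continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. Such a point has the form $\tau_b=x^b$, $a_{b,i}=x^ba_i$, with $0<x\le1$.

If $x=1$, then (3.2) forces $a_i=0$, and (3.4) gives $\theta d\le g_d$ for all $d$, which is impossible. So $x<1$. Let $d\to\infty$ in (3.4) with $b=0$, and use (3.3) with $b=1$ and this same $x$:
$$
\frac\theta{1-x}\le\sum_{i\ge1}x^i\sum_{j\le i}a_j=\frac1{1-x}\sum_{j\ge1}x^ja_j\le x\,\Pi(x).
$$
Hence $\theta\le x(1-x)\Pi(x)\le\theta_*$. ∎

The convergence theorem follows by combining the three lemmas.

**Theorem 3.1.** *If $\rho<\rho_*$, there are constants $K$ and $\gamma<1$, depending only on $\rho$, such that every hidden vector satisfies $\|u\|_\infty\le K\gamma^k$. Consequently (1.2) holds.*

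*Proof:* We claim that $h\ge ck$ for some $c=c(\rho)>0$. If not, there is a sequence of matrices, ranks and hidden vectors with $h/k\to0$. Since $h>1$, this forces $k\to\infty$.

Lemma 3.2 with $d=1$ reads
$$\theta(t_b-h)\le g_1t_{b+1}+2\log k .$$
Starting from $t_0=k+1$, induction shows that for each fixed $b$ the ratio $t_b/k$ stays bounded away from zero, and that eventually $\nu>b$. Pass to a diagonal subsequence along which all the limits
$$\tau_b=\lim t_b/k,\qquad a_{b,i}=\lim\lambda_i(D_b)/k$$
exist.

Lemma 2.1 with $d=1$ gives (3.2), and Lemma 3.2 gives (3.4). For fixed $x$ and $\varepsilon>0$, Definition 2.1 gives
$$\sum_ix^{i-1}\lambda_i(D)\le(\Pi(x)+\varepsilon)N+O(1)$$
uniformly over all $N$ and $D\in\mathcal L_N$. Applying this to $D_b$ yields (3.3). Lemma 3.3 now contradicts $\theta>\theta_*$, which proves the claim.

Thus $\|u\|_\infty\le2k\rho^{ck}\le K\gamma^k$, where the case $k=1$ is absorbed into $K$. It follows that $\|A(I-R^IR)\|\le K\sqrt m\,\gamma^k$. The same argument applies to $A^T$, and (2.1) gives (1.2). ∎

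### 3.1 Interpretation of the bound

The estimate for $\|u\|_\infty$ says that every row of $A$ lies within $K\gamma^k$ of the span of the selected rows, regardless of the dimensions. The proof uses only that $\|(I-V_jV_j^T)A\|\le\rho^{j+1}$ for $0\le j\le k$, where $V_j=V(:,1{:}j)$. It therefore covers orthonormal approximate singular vectors of that accuracy.

The compactness argument gives no value for $\gamma$, but Lemma 3.2 can be used directly. Take $\rho=1/2$, where (1.1) gives no decay, so that $\theta=g_1$. If $\nu\ge3$, Lemmas 2.1 and 3.2 give
$$g_1(t_0+t_1+t_2-3h)\le g_1(t_1-t_2)+g_3t_2+O(\log k).$$
Since $t_2>h$ and $g_3<2g_1$, this implies $g_1k\le(g_1+g_3)h+O(\log k)$. For $\nu=1,2$ the same conclusion follows by taking $d=\nu$, and for $\nu=0$ it is trivial. Hence $h\ge0.381k-O(\log k)$, and (1.2) holds with $\gamma=0.77$.

## 4 Stagnation Above the Threshold

The fixed point in Lemma 3.3 suggests a construction in stages of geometrically increasing length, with several near null vectors growing at once.

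Let $B$ be an infinite unit lower triangular matrix and $\psi$ an infinite vector, both with entries in $[-1,1]$. We say that $(B,\psi)$ *has accuracy* $(\epsilon_j)$ if for every $j\ge1$ there is a vector $z$, supported on $\{1,\dots,j\}$, with
$$\psi^Tz=1,\qquad\|Bz\|\le\epsilon_j .$$

**Lemma 4.1.** *If $\rho_*<r<1$, then some pair $(B,\psi)$ has accuracy $\epsilon_j=c\,r^j$ for a constant $c$.*

*Proof:* Let $\theta=\log(1/r)$, and choose $x$ with $x(1-x)\Pi(x)>\theta$. Since $\lambda_i(D)\le2N$, truncating the series in Definition 2.1 after $d$ terms changes it by at most $2Nx^d/(1-x)$. Choosing first $d$ and then $N$ large, we find $D\in\mathcal L_N$ with
$$
x(1-x)\sum_{l=1}^dx^{l-1}\lambda_l(D)>\theta\,(N+d). \tag{4.1}
$$
After decreasing $d$ if necessary, we may assume $s_l:=s_l(D^{-1})>1$ for $l\le d$. Let $D^{-1}f_l=s_ly_l$, with orthonormal singular vectors $f_l$ and $y_l$.

We describe $B$ through the equations of the system $Bz=\beta$. An *amplifier* with distinct input indices $i_1,\dots,i_d$ consists of a block $J$ of $N$ new rows followed by $d$ new output rows $o_1,\dots,o_d$. Its equations are
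$$Dz(J)-\sum_{l=1}^d z(i_l)f_l=\beta(J),\qquad z(o_l)-y_l^Tz(J)=\beta(o_l).$$
All coefficients lie in $[-1,1]$. If $\beta$ vanishes on these rows, then
$$z(o_l)=s_l\,z(i_l),\qquad l=1,\dots,d. \tag{4.2}$$

The matrix $B$ carries *signals* numbered $0,1,2,\dots$. Each has a *source*, which is a row of the identity, and a *current index*, initially its source. The first $d$ rows of $B$ are the sources of signals $0,\dots,d-1$. Stage $b=1,2,\dots$ then has two steps.

1. Append the source of signal $b+d-1$.
2. Append $\lceil x^{-b}\rceil$ amplifiers in succession. The $l$th input of each is the current index of signal $b+l-1$, and its $l$th output becomes the new current index of that signal.

Signal $b$ is never used after stage $b$. Let $\omega_b$ be its final index, so that $\omega_0=1$, and let $\psi$ be the indicator vector of $\{\omega_0,\omega_1,\dots\}$. Let $T_b$ be the number of rows after stage $b$, and put $T_0=1$.

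Solve $Bz_b=\beta_b$, where $\beta_b$ is the unit vector at the source of signal $b$. By (4.2), $z_b$ vanishes at every index that is ever current for another signal. All amplifiers after stage $b$ therefore have zero input. Hence $z_b$ is supported on $\{1,\dots,T_b\}$, and
$$G_b:=\psi^Tz_b=z_b(\omega_b)\ge1.$$
For $b\ge d$, signal $b$ is the $l$th input throughout stage $b-l+1$. Thus
$$
\log G_b\ge x^{-b}\sum_{l=1}^dx^{l-1}\log s_l,\qquad\text{while}\qquad T_{b+1}\le\frac{(N+d)\,x^{-b}}{x(1-x)}+O(b).
$$
Since (4.1) is strict, $\log G_b\ge\theta T_{b+1}$ for all large $b$. So there is a constant $c$ with $1/G_b\le c\,r^{T_{b+1}}$ for all $b\ge0$. For $T_b\le j<T_{b+1}$, take $z=z_b/G_b$. ∎

**Lemma 4.2.** *Suppose $(B,\psi)$ has accuracy $(\epsilon_j)$. Let $n>M\ge1$ and $\sigma_1>\dots>\sigma_n>0$. There is a symmetric positive definite $A$ with these singular values such that, for every $k\le n-M$ and every $U$, the DEIM rows and columns satisfy*
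$$
\|A-CUR\|^{-2}\le\sigma_1^{-2}+\frac1M\sum_{j=1}^{n-M}\epsilon_j^2\big(\sigma_{j+1}^{-2}-\sigma_j^{-2}\big). \tag{4.3}
$$

*Proof:* Put $\kappa=n-M$, let $\mathbf 1\in\mathbb R^M$ be the vector of ones, and set
$$
L=\begin{bmatrix}B(1{:}\kappa,1{:}\kappa)\\ \mathbf 1\,\psi(1{:}\kappa)^T\end{bmatrix},\qquad u=\frac1{\sqrt M}\begin{bmatrix}0\\ \mathbf 1\end{bmatrix}.
$$
Orthonormalize the columns of $[L,\,u]$ in order, complete them to an orthogonal matrix $V$, and let $A=V\,\mathrm{diag}(\sigma_j)\,V^T$. DEIM selects $p_j=j$ for $j\le\kappa$, so $u/\|A^{-1}u\|$ is hidden for every $k\le\kappa$.

Let $\delta_j=\mathrm{dist}(u,\mathcal V_j)$, so that $\delta_0=1$ and $\delta_{\kappa+1}=0$. For $1\le j\le\kappa$, the vector $z$ in the definition of accuracy gives
$$\delta_j\le\|u-Lz/\sqrt M\|\le\epsilon_j/\sqrt M.$$
Summation by parts yields
$$
\|A^{-1}u\|^2=\sum_{j=1}^{\kappa+1}\frac{\delta_{j-1}^2-\delta_j^2}{\sigma_j^2}=\sigma_1^{-2}+\sum_{j=1}^\kappa\delta_j^2\big(\sigma_{j+1}^{-2}-\sigma_j^{-2}\big),
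$$
and the lower bound in (2.1) completes the proof. ∎

**Theorem 4.1.** *Let $\sigma_1>\sigma_2>\dots>0$ satisfy $\liminf_j\sigma_j^{1/j}>\rho_*$. There is a constant $c'$ such that, for all $n>M\ge1$, some symmetric positive definite matrix with singular values $\sigma_1,\dots,\sigma_n$ has*
$$\|A-CUR\|\ge(1+c'/M)^{-1/2}\,\|A\|\qquad\text{for all }k\le n-M\text{ and all }U.$$
*Furthermore, (1.2) fails for every $\rho\ge\rho_*$.*

*Proof:* Choose $r$ with $\rho_*<r<\liminf_j\sigma_j^{1/j}$, and apply Lemmas 4.1 and 4.2. The series $\sum_jr^{2j}\sigma_{j+1}^{-2}$ converges, which proves the first statement.

For the second, take $\sigma_j=\rho_*^{\,j}$, $M=1$ and $k=n-1$. For each $r\in(\rho_*,1)$, the bound (4.3) gives matrices whose error is at least a constant times $(\rho_*/r)^n$. This contradicts (1.2) once $\rho_*/r>\gamma$. ∎

Ties play no essential role. Multiplying the entries below the diagonal of $L$ by a number slightly less than one makes each of the first $\kappa$ selections strict, and it changes $\|A^{-1}u\|$ arbitrarily little. Stagnation then persists on an open set of $n\times n$ matrices.

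### 4.1 Restoring convergence with extra indices

Oversampling is a known way to stabilize DEIM [11]. Lemma 2.1 shows that a number of extra indices independent of $k$, $m$ and $n$ suffices for convergence.

**Lemma 4.3.** *Let $1\le d<k$, and enlarge $p$ by the indices $J$ chosen in $d$ steps of column-pivoted QR applied to $X^T$, where $X=LL_1^{-1}$. The enlarged $R$ satisfies*
$$\|A(I-R^IR)\|\le\sqrt m\,\big(2^d+k^{3/2}e^{k\,g_{d+1}/(d+1)}\big)\,\sigma_{k+1}.$$

*Proof:* Pivoted QR writes each row as $X(i,:)=f^TX(J,:)+w^T$, with $\|w\|$ at most the $(d+1)$st pivot. No entry of the triangular factor exceeds the diagonal entry in its row in magnitude, so back substitution gives $\|f\|_1\le2^d-1$.

The pivots are nonincreasing, and the product of the first $d+1$ is the volume of $d+1$ rows of $X$. That volume is at most $k^{(d+1)/2}\exp\Lambda_{d+1}(L_1)$. By Lemma 2.1, $\|w\|\le k^{3/2}e^{kg_{d+1}/(d+1)}$.

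Let $u$ be hidden with $u(J)=0$, and let $\hat u$ be its component orthogonal to $\mathcal V_k$. Then $\|\hat u\|\le\sigma_{k+1}$ and $u=\hat u-X\hat u(p)$. In particular $X(J,:)\hat u(p)=\hat u(J)$, so
$$u(i)=\hat u(i)-f^T\hat u(J)-w^T\hat u(p).$$
Bounding the three terms gives the result. ∎

Since $g_d/d\to0$, enlarging both $p$ and $q$ in this way restores (1.2) for any $\rho<1$, with $d$ depending only on $\rho$. For $\rho=0.9$ one may take $d=18$.

## 5 Locating the Threshold

**Theorem 5.1.** *We have $0.2<\theta_*<0.234$, and hence $0.791<\rho_*<0.819$.*

*Proof:* Since $\sum_ix^{i-1}\lambda_i=(1-x)\sum_dx^{d-1}\Lambda_d$, Lemma 2.1 gives
$$
x(1-x)\Pi(x)\le(1-x)^2\sum_{d\ge1}g_dx^d=g_1x+\sum_{d\ge2}(g_d-2g_{d-1}+g_{d-2})x^d .
$$
The second differences are negative. Dropping those with $d>5$ and rounding upward bounds the right side by
$$\phi(x)=0.6932x-0.4315x^2-0.0917x^3-0.0435x^4-0.0256x^5 .$$
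This polynomial is concave on $[0,1]$, with $\phi(0.615)<0.2334$ and $|\phi'(0.615)|<0.0005$. Hence $\theta_*<0.234$.

For the lower bound, let
$$\chi(\zeta)=1-\zeta-2\zeta^2+2\zeta^7+2\zeta^{20},\qquad \frac{\chi(\zeta)}{1-\zeta^2}=\sum_{j\ge0}\alpha_j\zeta^j .$$
Separating even and odd powers shows that $\alpha_0=1$ and that every $\alpha_j=\pm1$. So the lower triangular Toeplitz matrix $D(i,j)=\alpha_{i-j}$ belongs to $\mathcal L_N$. Direct evaluation gives $\chi(0)=1$ and
$$\chi(0.506)<-0.001,\qquad\chi(-0.824)<-0.008,\qquad\chi(0.93)>0.012 .$$
Thus $\chi$ has distinct real zeros $\zeta_1,\zeta_2,\zeta_3$ with $|\zeta_i|<r_i$, where $(r_1,r_2,r_3)=(0.506,\,0.824,\,0.93)$.

Put $y_i=(1,\zeta_i,\dots,\zeta_i^{N-1})^T$. Because the series vanishes at $\zeta_i$,
$$
|(D^Ty_i)(j+1)|=\Big|\sum_{l\ge N}\alpha_{l-j}\zeta_i^{\,l}\Big|\le\frac{r_i^N}{1-r_i},\qquad0\le j<N .
$$
The first three rows of $[y_1,y_2,y_3]$ form a fixed nonsingular Vandermonde matrix. Hence $\|D^Ty\|=O(\sqrt N\,r_i^N)\|y\|$ on $\mathrm{span}\{y_1,\dots,y_i\}$. The minimax principle gives $\lambda_i(D)\ge N\log(1/r_i)-O(\log N)$ for $i=1,2,3$. With $x=0.55$,
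$$\theta_*\ge0.2475\,(0.6812+0.55\cdot0.1935+0.3025\cdot0.0725)>0.2003 .\qquad∎$$

## 6 Examples

Both examples use the matrix $H_N\in\mathcal L_N$ with $-1$ everywhere below the diagonal, the classical source of growth for partial pivoting [10, 13]. It satisfies $H_N^{-1}e_1=(1,1,2,\dots,2^{N-2})^T$, a vector whose entries sum to $2^{N-1}$.

**Example 1.** *Explicit stagnation*

Take $B=\mathrm{diag}(H_1,H_2,H_4,\dots)$, and let $\psi$ be the vector of ones. The block $H_N$ ends in row $2N-1$, so the pair has accuracy $\epsilon_j=2^{1-N}$ for $2N-1\le j\le4N-2$. By Lemma 4.2, for all $k\le n-M$,
$$
\frac{\|A-CUR\|}{\|A\|}\ge\Big(1+\frac{c'}M\Big)^{-1/2},\qquad c'=\sigma_1^2\sum_{N=1,2,4,\dots}4^{1-N}\big(\sigma_{4N-1}^{-2}-\sigma_{2N-1}^{-2}\big).
$$

For $\sigma_j=0.9^j$ we find $c'<1.31$. The relative error then exceeds $0.65$ with $M=1$, which is the example of Section 1, and it exceeds $0.99$ with $M=70$. For $\sigma_j=1/j$, the decay used in the first experiment of [13], we find $c'<21$. With $M=1$ the relative error exceeds $0.21$ until the last row is selected, however large $n$ is.

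For $\sigma_j=\rho^j$, the series defining $c'$ converges when $\rho>2^{-1/4}\approx0.841$. This example grows one near null vector at a time. Lemma 4.1 reaches $\rho_*$ by growing several together.

**Example 2.** *Reversing the order of the singular vectors*

The proof of (1.1) is unaffected if the leading $k$ singular vectors are processed in another order. Suppose they are processed as $v_k,\dots,v_1$. For $k\ge2$ and $n=k+1$, let
$$L=\begin{bmatrix}H_k\\ e_k^T\end{bmatrix},\qquad u=e_{k+1}.$$
Orthonormalize the columns of $[L,\,u]$, label the results $v_k,\dots,v_1,v_{k+1}$, and put $A=V\,\mathrm{diag}(\rho^j)\,V^T$. The reversed procedure selects the indices $1,\dots,k$.

The vector $u$ is orthogonal to the first $k-1$ columns of $L$, so $u\in\mathrm{span}\{v_1,v_{k+1}\}$. Since $LH_k^{-1}e_1=e_1+2^{k-2}u$, we also have $|v_{k+1}^Tu|\le2^{2-k}$. Therefore
$$\|A-CUR\|\ge\|A^{-1}u\|^{-1}\ge\big(1+16\,(2\rho)^{-2k}\big)^{-1/2}\|A\| .$$
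The relative error tends to one whenever $\rho>1/2$. Together with (1.1), this shows that the threshold for the reversed order is exactly $1/2$.

## 7 Conclusions

DEIM-CUR converges geometrically for all matrices with $\sigma_j\le\rho^j$ precisely when $\rho<\rho_*$, a constant close to $0.8$. The gain over the value $1/2$ comes from processing the singular vectors in order of significance. Above $\rho_*$ the method can miss a dominant direction almost to the end, unlike methods that pivot on the residual of $A$. For geometric decay, a bounded number of extra indices prevents this. These are worst-case statements, consistent with the good performance reported in [13].

We have not found a closed form for $\rho_*$ or the optimal rate $\gamma$ below it. At $\rho=\rho_*$ geometric convergence fails, but whether complete stagnation can occur there remains open.
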